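\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hg}{\hat\gamma_n}
\newcommand{\ha}{\hat\alpha_n}
\newcommand{\ve}{\varepsilon}
\newcommand{\tN}{\tilde N}
\newcommand{\tS}{\tilde S}
\newcommand{\TOP}{\overset{P}{\to}}
\newcommand{\TOD}{\overset{d}{\to}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vech}{vech}

\title{Exact Rates and Efficient Estimation\\ for Nonsynchronously Observed L\'evy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

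\begin{document}
\maketitle

\noindent
{\bf Abstract.}
Ogihara and Uehara proved that the Gaussian quasi-likelihood estimator for a nonsynchronously observed bivariate L\'evy process is asymptotically normal at rate $\sqrt T$, where $T$ is the time horizon. They assume moments of all orders and a minimal spacing which excludes Poisson sampling. We determine the exact rate of this estimator in any dimension, with two moments and no minimal spacing, and recover their theorem as a special case. For stationary ergodic sampling we obtain a necessary and sufficient condition for the rate $\sqrt T$. Under Poisson sampling the rate is $\sqrt{T/\log T}$ and the limit is normal. Under more clustered renewal sampling the rate is polynomially slower and the limit is stable. We then give an estimator which has rate $\sqrt T$ under all these schemes and attains the semiparametric bound for continuous observation. A related estimator is asymptotically normal for nonsynchronously observed ergodic L\'evy driven stochastic differential equations.

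\section{Introduction}

Consider the $d$-dimensional process
\begin{equation}\label{model}
dX_t=A(\alpha_0)dt+C(\gamma_0)dJ_t,
\end{equation}
driven by a centered $d$-dimensional L\'evy process $J$ of unknown law. The true values $\gamma_0$ and $\alpha_0$ belong to bounded convex open sets $\Theta_\gamma\subset\R^{p_\gamma}$ and $\Theta_\alpha\subset\R^{p_\alpha}$. Put $\theta=(\gamma,\alpha)$ and $\Theta=\Theta_\gamma\times\Theta_\alpha$. Each coordinate of $X$ is recorded at its own times in $[0,T_n]$. The number of records is of order $n$, the horizon $T_n$ tends to infinity, and the typical spacing $h_n=T_n/n$ tends to zero. We ask how the observation times affect the estimation of $\theta$.

For nonsynchronously observed diffusions, Hayashi and Yoshida~\cite{HY} estimated the covariation by summing products of overlapping increments. Bibinger and Vetter~\cite{BV} studied that estimator with jumps on a fixed interval. A Gaussian quasi-likelihood was introduced by Ogihara and Yoshida~\cite{OY}, and Ogihara~\cite{O} treated growing horizons for nonrandom coefficients. For L\'evy driven equations, Masuda~\cite{M} established the Gaussian quasi-likelihood theory for synchronous data whose shortest and longest spacings are asymptotically equal. B\"ucher and Vetter~\cite{BuV} found that irregular sampling need not affect the limit law of estimators of tail integrals of a L\'evy measure.

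The closest work is that of Ogihara and Uehara~\cite{OU}. For $d=2$ and pure-jump $J$, their Theorem~2.1 gives asymptotic normality of the Gaussian quasi-likelihood estimator at rate $\sqrt{T_n}$, with a covariance depending on the sampling scheme. It requires all moments of $J$, the condition $nh_n^2\to0$, polynomial growth of $T_n$, and a shortest spacing much larger than $h_nT_n^{-1/4}$. They point out that Poisson sampling violates their sufficient conditions, because the reciprocal spacings are not integrable.

We improve their theorem in four ways.
\begin{enumerate}
\item We find the exact rate of the scale estimator, as an explicit functional of the spacings and the L\'evy measure (Theorem~\ref{rate}). No minimal spacing, mixing or stationarity is assumed, and two moments suffice. The resulting central limit theorem (Theorem~\ref{clt}) contains that of \cite{OU}.
\item For stationary ergodic sampling we characterize the rate $\sqrt{T_n}$ (Theorem~\ref{stat}). We find the slower rates and the limit laws for Poisson and clustered renewal sampling (Theorem~\ref{renew}).
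\item We show that the loss can be avoided. Another estimator has rate $\sqrt{T_n}$ and a limit law free of the scheme, and it cannot be improved even by observing the whole path (Theorem~\ref{eff}).
\item We obtain asymptotic normality for state-dependent coefficients (Theorem~\ref{sde}).
\end{enumerate}

The It\^o decomposition of the quadratic form is taken from \cite{OU}, and the normalization of the covariance matrix from \cite{OY,O}. The rate functional is of the kind used by Marcus and Rosi\'nski~\cite{MR} for $L^1$ norms of infinitely divisible vectors. The efficient estimator combines the statistic of \cite{HY} with the classical optimal weighting of moments \cite{H,Ch}.

Section~\ref{main} states the main results. Section~\ref{suff} verifies their assumptions and treats stationary and renewal sampling. Section~\ref{ex} works out an example, and the proofs are in Section~\ref{proofs}.

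\section{Main results}\label{main}

Throughout, $h_n\to0$ and $T_n=nh_n\to\infty$. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm. Quantities which are undefined on events of vanishing probability may be given any value there.

The coordinate $X^l$ is observed at times $0=S^{n,l}_0<\dots<S^{n,l}_{M_l}=\tau_l\le T_n$. The family $\Pi$ of these times is independent of $X$, and $P_\Pi,E_\Pi$ denote conditioning on it. List all the intervals $(S^{n,l}_{i-1},S^{n,l}_i]$ as $I_1,\dots,I_M$, where $M=\sum_lM_l$. Let $\psi(i)$ be the coordinate to which $I_i$ belongs, let $\Delta_iX$ be the increment of $X^{\psi(i)}$ over $I_i$, and let $\Delta X=(\Delta_iX)_i$. Define the $M\times d$ matrix $\chi(t)=(1_{I_i}(t)1_{\{\psi(i)=l\}})_{i,l}$. For a symmetric $d\times d$ matrix $B$, set
\[
S_n(B)=\int_0^{T_n}\chi B\chi^\top dt=\big([B]_{\psi(i)\psi(j)}|I_i\cap I_j|\big)_{i,j},\quad
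\cV=\int_0^{T_n}\chi\,dt,\quad G_{ij}=\frac{|I_i\cap I_j|}{\sqrt{|I_i||I_j|}}.
\]
Write $\Sigma(\gamma)=CC^\top(\gamma)$, $\Sigma_0=\Sigma(\gamma_0)$, $S_0=S_n(\Sigma_0)$, $\dot\Sigma_a=\partial_{\gamma_a}\Sigma(\gamma_0)$, $A_0=A(\alpha_0)$, $\dot A=\partial_\alpha A(\alpha_0)$ and $Y=C(\gamma_0)J$.

Let $\bar A_n=((X^l_{\tau_l}-X^l_0)/\tau_l)_l$. We center the increments by a vector $\beta_n$, and treat two cases together:
\begin{equation}\label{center}
\text{either}\quad\beta_n=\bar A_n,\qquad\text{or}\quad\beta_n=0\ \text{ and }\ nh_n^3\to0.
\end{equation}
The quasi-log-likelihood is
\[
H_n(\Sigma,\beta)=-\tfrac12(\Delta X-\cV\beta)^\top S_n(\Sigma)^{-1}(\Delta X-\cV\beta)-\tfrac12\log\det S_n(\Sigma).
\]
Let $\hg$ maximize $H_n(\Sigma(\gamma),\beta_n)$ on $\bar\Theta_\gamma$. Let $\ha$ be either a maximizer of $\mathbb H_n(\alpha)=H_n(\Sigma(\hg),A(\alpha))$ on $\bar\Theta_\alpha$, or the result of one Newton step for $\mathbb H_n$ started at a maximizer $\tilde\alpha_n$ of $H_n(I,A(\alpha))$. The estimator of \cite{OU} is the one with $\beta_n=0$ and the Newton step.

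\begin{description}
\item[Assumption (H1).] $E[J_1]=0$, $E[J_1J_1^\top]=I$, and every coordinate of $X$ has jumps. A Brownian part is allowed.
\item[Assumption (H2).] $A$ and $\Sigma$ are $C^2$ on $\bar\Theta_\alpha$ and $\bar\Theta_\gamma$, and $\Sigma(\gamma)$ is positive definite on $\bar\Theta_\gamma$. For some $c>0$, $|\Sigma(\gamma)-\Sigma_0|\ge c|\gamma-\gamma_0|$ and $|A(\alpha)-A_0|\ge c|\alpha-\alpha_0|$ on these sets.
\item[Assumption (H3).] $\min_l\tau_l/T_n\TOP1$, and for some constant $K_0$ the probability of
\[
\cE_n=\Big\{\min_l\tau_l\ge\frac{T_n}2,\quad M\le K_0n,\quad\min_{l,l'}\sum_{\psi(i)=l,\,\psi(j)=l'}G_{ij}^2\ge\frac n{K_0}\Big\}
\]
tends to one.
\item[Assumption (H4).] Some linear combination of the matrices $\dot\Sigma_a$ is positive definite.
\end{description}
Assumption (H3) says that each coordinate has of order $n$ intervals and that different coordinates overlap substantially. Assumption (H4) is used only for lower bounds on the rate. It holds if $\Sigma_0$ itself is such a combination, that is, if the overall scale is unknown.

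Let $\nu$ be the L\'evy measure of $X$ and let $\mu=dt\otimes\nu$ on $(0,T_n]\times\R^d$. We write $\mu(f)$ and $\tN(f)$ for the integrals of $f(t,z)$ with respect to $\mu$ and to the compensated jump measure of $X$. Put
\[
\phi(x)=x^2\wedge x,\qquad w_l(t)=\sum_{\psi(i)=l}\frac{1_{I_i}(t)}{|I_i|},\qquad g_l(t,z)=\frac{w_l(t)z_l^2}{n}.
\]
The rate $\ve_n$ is defined as the solution of
\begin{equation}\label{eps}
\Phi_n(\ve):=\sum_l\mu\big(\phi(g_l/\ve)\big)=\sum_{i=1}^M|I_i|\int\phi\Big(\frac{z_{\psi(i)}^2}{n\ve|I_i|}\Big)\nu(dz)=1.
\end{equation}
It exists and is unique, since $\Phi_n$ is continuous and decreases strictly from $\infty$ to $0$. Finally, let $k_a(t)=\chi(t)^\top S_0^{-1}S_n(\dot\Sigma_a)S_0^{-1}\chi(t)$ and
\begin{align*}
Z_n^1&=\Big(\frac1{2n}\tN(z^\top k_a(t)z)\Big)_a,&
\cI_n&=\Big(\frac1{2n}\int_0^{T_n}\tr(k_a(t)\dot\Sigma_b)dt\Big)_{a,b},\\
Z_n^2&=T_n^{-1}\dot A^\top\Sigma_0^{-1}Y_{T_n},&\cI_\alpha&=\dot A^\top\Sigma_0^{-1}\dot A.
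\end{align*}

\begin{theorem}\label{rate}
Assume (H1)--(H3).
\begin{enumerate}
\item[(i)] There are constants $c,K>0$ such that, on $\cE_n$ and for large $n$,
\[
cT_n^{-1/2}\le\ve_n\le K,\qquad E_\Pi|\hg-\gamma_0|\le K\ve_n.
\]
\item[(ii)] Under (H4), there is $c>0$ such that, on $\cE_n$ and for large $n$,
\[
P_\Pi(|\hg-\gamma_0|\ge c\ve_n)\ge c.
\]
\item[(iii)] We have $\hg-\gamma_0=\cI_n^{-1}Z_n^1+O_p(\ve_n^2)+o_p(T_n^{-1/2})$. If $\ve_n\TOP0$, then also $\ha-\alpha_0=\cI_\alpha^{-1}Z_n^2+o_p(T_n^{-1/2})$.
\end{enumerate}
\end{theorem}

Thus, under (H1)--(H4), $\hg$ is consistent if and only if $\ve_n\TOP0$. For any numbers $a_n>0$, the sequence $a_n(\hg-\gamma_0)$ is tight if and only if $a_n\ve_n$ is.

When $E|J_1|^4<\infty$, let $F_n$ be the covariance matrix of $\sqrt{T_n}(Z_n^1,Z_n^2)$ given $\Pi$.
\begin{description}
\item[Assumption (H5).] $E|J_1|^4<\infty$ and $\ve_n=o_p(T_n^{-1/4})$. There are nonrandom matrices $\cI_\gamma,\Gamma_1$ with $\cI_n\TOP\cI_\gamma$ and $F_n\TOP\Gamma_1$. For all $l$ and $\eta>0$, $T_n\mu(g_l^21_{\{\sqrt{T_n}g_l>\eta\}})\TOP0$.
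\end{description}

\begin{theorem}\label{clt}
Assume (H1)--(H3) and (H5). Then $\Gamma_2=\diag(\cI_\gamma,\cI_\alpha)$ is positive definite and
\[
\sqrt{T_n}(\hg-\gamma_0,\ha-\alpha_0)\TOD N(0,\Gamma_2^{-1}\Gamma_1\Gamma_2^{-1}).
\]
\end{theorem}

The scheme matters because $H_n$ gives a jump in $I_i$ a weight of order $1/|I_i|$. We now remove these weights. The only sampling condition needed is the following.
\begin{description}
\item[Assumption (H6).] $\min_l\tau_l/T_n\TOP1$ and $T_n^{-1}\sum_i\phi(|I_i|)\TOP0$.
\end{description}
Define $\bar\Sigma_n$ by
\[
[\bar\Sigma_n]_{ll'}=\frac{\sum'[\Delta X-\cV\bar A_n]_i[\Delta X-\cV\bar A_n]_j}{\sum'|I_i\cap I_j|},
\]
where $\sum'$ runs over the pairs with $\psi(i)=l$, $\psi(j)=l'$, $I_i\cap I_j\ne\emptyset$ and $|I_i|\vee|I_j|\le1$. Let $\vech$ list the entries of a symmetric matrix on and below the diagonal. Put $\bar m_n=(\vech\bar\Sigma_n,\bar A_n)$, $m(\theta)=(\vech\Sigma(\gamma),A(\alpha))$ and $\dot m=\partial_\theta m(\theta_0)$. Given a symmetric weight matrix $W_n$, let
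\[
\theta_n^*\in\operatorname*{argmin}_{\theta\in\bar\Theta}\,(\bar m_n-m(\theta))^\top W_n(\bar m_n-m(\theta)).
\]

Let $L_t=(\vech([X]_t-t\Sigma_0),Y_t)$, where $[X]$ is the quadratic variation, and let $\Xi$ be the covariance matrix of $L_1$. Its entries are those of $\Sigma_0$ and third and fourth moments of $\nu$, so they are cumulants of $X_1-X_0$. Let $\hat\Xi_n$ consist of the corresponding cumulants of the empirical law of $x_1,\dots,x_{\lfloor T_n\rfloor}$, where $[x_k]_l$ is the sum of the $\Delta_iX$ with $\psi(i)=l$ and $I_i\subset(k-1,k]$.

\begin{theorem}\label{eff}
Assume (H1), (H2), (H6) and $E|J_1|^4<\infty$. Then $\hat\Xi_n\TOP\Xi$. If $W_n\TOP W$ for a nonrandom positive definite $W$, then
\[
\sqrt{T_n}(\theta_n^*-\theta_0)\TOD(\dot m^\top W\dot m)^{-1}\dot m^\top W\,N(0,\Xi).
\]
Suppose further that $\Xi$ is nonsingular, so that $W_n=\hat\Xi_n^{-1}$ gives the covariance $V^*=(\dot m^\top\Xi^{-1}\dot m)^{-1}$.
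\begin{enumerate}
\item[(i)] Whenever Theorem~\ref{clt} applies, $\Gamma_2^{-1}\Gamma_1\Gamma_2^{-1}\ge V^*$.
\item[(ii)] For every vector $u$ and $\eta>0$ there are laws $P_\theta$, for $\theta$ near $\theta_0$, with $P_{\theta_0}=P$, under which $X$ satisfies \eqref{model} with parameter $\theta$ and (H1), and such that
\[
\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|\theta-\theta_0|\le R/\sqrt{T_n}}T_nE_\theta\big[(u^\top(\check\theta_n-\theta))^2\big]\ge u^\top V^*u-\eta
\]
for all estimators $\check\theta_n$ based on $\Pi$ and the whole path $(X_t)_{t\le T_n}$.
\end{enumerate}
\end{theorem}

The laws in (ii) have as many moments as $P$, and they are pure-jump if $P$ is. The bound therefore holds within the model of \cite{OU}. It concerns the problem in which the law of $J$ is unknown.

Our last main result replaces \eqref{model} by
\begin{equation}\label{model2}
dX_t=A(X_t,\alpha_0)dt+C(X_{t-},\gamma_0)dJ_t,\qquad\Sigma=CC^\top.
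\end{equation}
\begin{description}
\item[Assumption (E1).] $J_1$ is centered, with identity covariance and all moments. The functions $A,C,\Sigma^{-1}$ are smooth in $(x,\theta)$ for $\theta$ in a neighborhood of $\bar\Theta$. They and each of their derivatives grow at most polynomially in $x$, uniformly in $\theta$.
\item[Assumption (E2).] $\sup_tE|X_t|^q<\infty$ for all $q>0$. There is a probability measure $\pi$ with all moments such that $T^{-1}\int_0^Tf(X_t)dt\TOP\pi(f)$ for continuous $f$ of polynomial growth.
\item[Assumption (E3).] On $\bar\Theta$, $\Sigma(\cdot,\gamma)=\Sigma(\cdot,\gamma_0)$ $\pi$-a.e.\ only if $\gamma=\gamma_0$, and $A(\cdot,\alpha)=A(\cdot,\alpha_0)$ $\pi$-a.e.\ only if $\alpha=\alpha_0$. The following matrix, evaluated at $\theta_0$, is nonsingular:
\[
\Gamma_2'=\diag\Big(\tfrac12\big(\pi(\tr(\Sigma^{-1}\partial_{\gamma_a}\Sigma\,\Sigma^{-1}\partial_{\gamma_b}\Sigma))\big)_{a,b},\ \pi(\partial_\alpha A^\top\Sigma^{-1}\partial_\alpha A)\Big).
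\]
\end{description}
Let $\hat X_t$ consist of the latest observation of each coordinate at or before $t$, and let $s_i=\inf I_i$. Set
\begin{align*}
\mathbb K_n^1(\gamma)&=-\frac12\sum_{I_i\cap I_j\neq\emptyset}[\Sigma^{-1}(\hat X_{s_i\wedge s_j},\gamma)]_{\psi(i)\psi(j)}\Delta_iX\Delta_jX-\frac12\int_0^{T_n}\log\det\Sigma(\hat X_t,\gamma)dt,\\
\mathbb K_n^2(\theta)&=\sum_i[\Sigma^{-1}A(\hat X_{s_i},\theta)]_{\psi(i)}\Delta_iX-\frac12\int_0^{T_n}A^\top\Sigma^{-1}A(\hat X_t,\theta)dt.
\end{align*}
Let $\gamma_n^\dagger$ maximize $\mathbb K_n^1$ on $\bar\Theta_\gamma$, and let $\alpha_n^\dagger$ maximize $\mathbb K_n^2(\gamma_n^\dagger,\cdot)$ on $\bar\Theta_\alpha$. Let $\Gamma_1'=\int\operatorname{Var}(\xi(x))\pi(dx)$, where, with all coefficients evaluated at $(x,\theta_0)$,
\[
\xi(x)=\Big(\big(\tfrac12\tr(C^{-1}\partial_{\gamma_a}\Sigma\,C^{-\top}[J]_1)\big)_a,\ \partial_\alpha A^\top C^{-\top}J_1\Big).
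\]

\begin{theorem}\label{sde}
Let $X$ solve \eqref{model2}. Assume (E1)--(E3) and $\varrho_n:=\sum_i|I_i|^2+\sum_l(T_n-\tau_l)^2\TOP0$. Then
\[
\sqrt{T_n}(\gamma_n^\dagger-\gamma_0,\alpha_n^\dagger-\alpha_0)\TOD N\big(0,(\Gamma_2')^{-1}\Gamma_1'(\Gamma_2')^{-1}\big).
\]
\end{theorem}

This limit is the same for all schemes. For equidistant or Poisson sampling, $\varrho_n=O_p(nh_n^2)$, so the condition $nh_n^2\to0$ used in \cite{M} for synchronous data suffices. We make no efficiency claim for \eqref{model2}.

\section{Sufficient conditions for the assumptions}\label{suff}

We first show that Theorem~\ref{clt} contains the theorem of Ogihara and Uehara.

\begin{proposition}\label{contain}
The hypotheses of \cite[Theorem~2.1]{OU} imply \eqref{center} with $\beta_n=0$, (H1)--(H3), (H5) and (H6). The matrices $\Gamma_1$ and $\Gamma_2$ are the same as there.
\end{proposition}

Next, suppose that $X^l$ is observed at $0$ and at the times $h_ns$, where $s$ runs through the points in $(0,n]$ of a fixed simple point process $\mathcal N^l$ on $(0,\infty)$, with finitely many points in bounded sets.
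\begin{description}
\item[Assumption (S).] After a finite random time $\sigma$, the family $(\mathcal N^l)_l$ coincides with a jointly stationary ergodic family of simple point processes on $\R$, with intensities $\lambda_l\in(0,\infty)$.
\end{description}
Let $\ell_l(s)$ be the length of the interval of the $l$-th stationary process which contains $s$.

\begin{theorem}\label{stat}
Assume (H1), (H2) and (S). Then (H3) and (H6) hold. Almost surely, $\cI_n$ tends to a nonrandom positive definite matrix $\cI_\gamma$, $\ve_n\to0$, and
\begin{equation}\label{epslim}
T_n\ve_n^2\to\sum_lE[\ell_l(0)^{-2}]\int z_l^4\nu(dz)\in(0,\infty].
\end{equation}
If
\begin{equation}\label{iff}
E|J_1|^4<\infty\quad\text{and}\quad\max_lE[\ell_l(0)^{-2}]<\infty,
\end{equation}
then (H5) holds, and Theorem~\ref{clt} applies. If \eqref{iff} fails and (H4) holds, then $\sqrt{T_n}(\hg-\gamma_0)$ is not tight.
\end{theorem}

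\begin{description}
\item[Assumption (R).] The $\mathcal N^l$ are independent renewal processes started at $0$. The interarrival time $\zeta^l>0$ has finite mean $1/\lambda_l$, and its law has a nonzero absolutely continuous part.
\end{description}
Such a renewal process, with any initial delay, can be coupled with its stationary version so that the two agree after a finite time \cite[Section~VII.2]{As}. In particular the stationary versions are mixing, and their independent product is ergodic. So (R) implies (S) on an extended probability space, with $E[\ell_l(0)^{-2}]=\lambda_lE[1/\zeta^l]$. The next theorem covers cases where this expectation is infinite.

\begin{theorem}\label{renew}
Assume (H1), (H2), (R) and $E|J_1|^4<\infty$. Suppose that, for some $\kappa\in(0,1]$ and all $l$, $x^{-\kappa}P(\zeta^l\le x)\to c_l\in[0,\infty)$ as $x\downarrow0$. Put
\[
b_n=\begin{cases}\sqrt{T_n\log T_n},&\kappa=1,\\T_n^{1/(1+\kappa)},&\kappa<1,\end{cases}\qquad
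v_l=\frac{\partial_\gamma[\Sigma]_{ll}(\gamma_0)}{2[\Sigma_0]_{ll}^2},\qquad q_l=\lambda_lc_l\int|z_l|^{2+2\kappa}\nu(dz).
\]
Then
\[
\Big(\frac{T_n}{b_n}(\hg-\gamma_0),\ \sqrt{T_n}(\ha-\alpha_0)\Big)\TOD\Big(\cI_\gamma^{-1}\sum_{l=1}^dv_lU_l,\ U_0\Big),
\]
where $U_0,\dots,U_d$ are independent and $U_0\sim N(0,\cI_\alpha^{-1})$. For $l\ge1$, $U_l\sim N(0,q_l/2)$ if $\kappa=1$. If $\kappa<1$, then $U_l$ is $(1+\kappa)$-stable:
\[
\log E[e^{iuU_l}]=\kappa q_l\int_0^\infty(e^{iux}-1-iux)x^{-2-\kappa}dx.
\]
\end{theorem}

Independent Poisson sampling is the case $\kappa=1$, $c_l=\lambda_l$, and the rate is $\sqrt{T_n/\log T_n}$. Under (H4), every $v_l$ is nonzero. If only correlations are unknown, then all $v_l$ vanish, and the proof shows that $\hg$ has rate $\sqrt{T_n}$ under Poisson sampling. Hence (H4) cannot be dropped from Theorem~\ref{rate}(ii).

\section{An example}\label{ex}

Let $d=1$, $A(\alpha)=\alpha$, $\Sigma(\gamma)=\gamma$ and $\nu_4=\int z^4\nu(dz)<\infty$. Take renewal sampling with gamma distributed spacings of shape $\kappa>0$. Then $k_1=w_1/\gamma_0^2$ and $\cI_\gamma=\lambda_1/(2\gamma_0^2)$. For $\kappa>1$, the asymptotic variance of $\hg$ is $\nu_4E[\zeta^1]E[1/\zeta^1]$. The theorems above give the following table.
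\begin{center}
\begin{tabular}{cccc}\hline
estimator&shape&rate&limit law\\\hline
$\hg$&$\kappa>1$&$\sqrt{T_n}$&$N(0,\nu_4\kappa/(\kappa-1))$\\
$\hg$&$\kappa=1$&$\sqrt{T_n/\log T_n}$&$N(0,\nu_4/2)$\\
$\hg$&$\kappa<1$&$T_n^{\kappa/(1+\kappa)}$&$(1+\kappa)$-stable\\
$\gamma_n^*$&any $\kappa$&$\sqrt{T_n}$&$N(0,\nu_4)$\\\hline
\end{tabular}
\end{center}
The bivariate simulations of \cite{OU} use gamma spacings with shape greater than one. These lie outside the renewal class of that paper, which requires spacings bounded above and away from zero. They are covered by Theorem~\ref{stat}.

\section{Proofs}\label{proofs}

\subsection{Preparation}

We write $T=T_n$ and $h=h_n$. The positive constants $c,K$ may change from line to line, and do not depend on $n$ or $\Pi$. Let $\cC$ be the convex hull of $\Sigma(\bar\Theta_\gamma)\cup\{I\}$. It is a compact set of positive definite matrices.

Let $\cD=S_n(I)=\diag(|I_i|)$ and
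\[
\tS(B)=\cD^{-1/2}S_n(B)\cD^{-1/2}=([B]_{\psi(i)\psi(j)}G_{ij})_{i,j},\qquad\tS_0=\tS(\Sigma_0).
\]
The map $\tS$ is linear, preserves order, and sends $I$ to $I$. So the spectrum of $\tS(B)$ lies between the extreme eigenvalues of $B$. Consequently, for every $k\ge0$,
\begin{equation}\label{norm}
\|\partial_\Sigma^k\tS(\Sigma)^{-1}\|\le K_k\quad\text{on any fixed compact set of positive definite matrices.}
\end{equation}
The definition of $\cE_n$ and the Cauchy--Schwarz inequality give, respectively,
\begin{equation}\label{basic}
|\tS(B)|^2\ge\frac n{K_0}|B|^2\ \text{ on }\cE_n,\qquad\Big|\cD^{-1/2}\int\chi f\,dt\Big|^2\le\int|f|^2dt.
\end{equation}
In particular $\|\cD^{-1/2}\cV\|^2\le T$.

If $f$ is smooth on a compact neighborhood $\mathcal K'$ of a compact set $\mathcal K\subset\R^q$, then
\begin{equation}\label{sob}
\sup_{\mathcal K}|f|\le K\sum_{k\le q}\int_{\mathcal K'}|\partial^kf|.
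\end{equation}
To see this, multiply $f$ by a cutoff function and integrate the derivative $\partial_1\cdots\partial_q$ of the product.

The next lemma is a variant of the estimates of \cite{MR}. It is proved in the appendix.

\begin{lemma}\label{poi}
Let $f\in L^1(\mu)$ be nonrandom and let $a=\mu(\phi(|f|))$. Then $E|\tN(f)|\le\sqrt a+2a$. If $f\ge0$ and $0<a_1\le a\le a_2$, then $P(\tN(f)\le-c)\ge c$ for some $c=c(a_1,a_2)>0$.
\end{lemma}

We apply it to functions comparable with
\[
g:=\sum_lg_l=n^{-1}|\cD^{-1/2}\chi(t)z|^2.
\]
The function $\phi$ is superadditive, and $(s\wedge s^2)\phi(x)\le\phi(sx)\le(s\vee s^2)\phi(x)$. Hence \eqref{eps} gives
\begin{equation}\label{gsize}
1\le\mu(\phi(g/\ve_n))\le d^2.
\end{equation}

\begin{lemma}\label{quad}
Assume (H1). Let $B$ be a symmetric $\Pi$-measurable $M\times M$ matrix, let $\tilde B=\cD^{1/2}B\cD^{1/2}$, and let $\beta$ be a random vector. Then
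\[
(\Delta X-\cV\beta)^\top B(\Delta X-\cV\beta)=\tr(BS_0)+\tN(z^\top\chi^\top B\chi z)+\rho,
\]
where $E_\Pi|\rho|\le K|\tilde B|+K\|\tilde B\|(1+TE_\Pi|\beta-A_0|^2)$.
\end{lemma}

\begin{proof}
Put $e=A_0-\beta$ and $y_t=\int_0^t\chi\,dY$, so that $\Delta X-\cV\beta=y_T+\cV e$. It\^o's formula gives the identity with
\[
\rho=2\int_0^Ty_{t-}^\top B\chi\,dY+2e^\top\cV^\top By_T+e^\top\cV^\top B\cV e.
\]
Since $E_\Pi[y_ty_t^\top]\le S_0$, the stochastic integral has conditional variance at most $\tr(BS_0BS_0)\le K|\tilde B|^2$. Moreover, $E_\Pi|\cV^\top By_T|^2\le KT\|\tilde B\|^2$ and $\|\cV^\top B\cV\|\le T\|\tilde B\|$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Note that $TE_\Pi|\bar A_n-A_0|^2\le K$ when $\min_l\tau_l\ge T/2$.

\subsection{Asymptotic behavior of $\hg$}

We prove the assertions of Theorem~\ref{rate} about $\ve_n$ and $\hg$. We work on $\cE_n$, with $n$ large.

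\medskip\noindent{\it Step 1: the size of $\ve_n$.}
Since $\phi(x)\le x$, we have $\Phi_n(\ve)\le KM/(n\ve)$, and so $\ve_n\le K$. For $R>0$,
\begin{equation}\label{Phi}
\Phi_n\Big(\frac R{\sqrt T}\Big)=\frac1n\sum_i\int\Big(\frac{hz_{\psi(i)}^4}{R^2|I_i|}\wedge\frac{\sqrt Tz_{\psi(i)}^2}R\Big)\nu(dz).
\end{equation}
The case $l=l'=1$ in the definition of $\cE_n$ says that $M_1\ge n/K_0$. So at least $n/(2K_0)$ intervals of the first coordinate have length at most $2K_0h$. As $X^1$ has jumps, \eqref{Phi} exceeds one for a sufficiently small constant $R$. Thus $\ve_n\ge cT^{-1/2}$.

\medskip\noindent{\it Step 2: the fluctuations.}
Write $n^{-1}H_n(\Sigma,\beta_n)=\bar H_n(\Sigma)+R_n(\Sigma)$, where
\[
\bar H_n(\Sigma)=-\frac1{2n}\tr(S_n(\Sigma)^{-1}S_0)-\frac1{2n}\log\det S_n(\Sigma).
\]
Let $\delta_n=n^{-1/2}$ in the first case of \eqref{center}, and $\delta_n=n^{-1/2}+h$ in the second. In both cases $\sqrt T\delta_n\to0$.

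Apply Lemma~\ref{quad} with $B$ a partial derivative of $S_n(\Sigma)^{-1}$. By \eqref{norm}, $\|\tilde B\|\le K$. Hence $|\tilde B|\le K\sqrt n$, $E_\Pi|\rho|\le Kn\delta_n$ and $|z^\top\chi^\top B\chi z|\le Kng$. Lemma~\ref{poi} and \eqref{gsize} give
\[
E_\Pi|\partial^kR_n(\Sigma)|\le K_k(\ve_n+\delta_n)
\]
for each $k$, uniformly on a compact neighborhood of $\cC$. Put
\[
\Lambda_n=\sup_{\cC}(|\partial R_n|+|\partial^2R_n|),\qquad Z_n'=\partial_\gamma R_n(\Sigma(\gamma))\big|_{\gamma=\gamma_0}.
\]
By \eqref{sob} and Step 1, and by Lemma~\ref{quad} with $B=S_0^{-1}S_n(\dot\Sigma_a)S_0^{-1}$,
\begin{equation}\label{Lam}
E_\Pi\Lambda_n\le K\ve_n,\qquad E_\Pi|Z_n'-Z_n^1|\le K\delta_n.
\end{equation}

\medskip\noindent{\it Step 3: the upper bound.}
For $\Sigma\in\cC$, the eigenvalues $x_j$ of $\tS(\Sigma)^{-1/2}\tS_0\tS(\Sigma)^{-1/2}$ lie in a fixed compact subset of $(0,\infty)$. By \eqref{basic},
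\[
\bar H_n(\Sigma_0)-\bar H_n(\Sigma)=\frac1{2n}\sum_j(x_j-1-\log x_j)\ge\frac cn|\tS(\Sigma-\Sigma_0)|^2\ge c|\Sigma-\Sigma_0|^2.
\]
At $\Sigma=\Sigma(\hg)$ the left side is at most $R_n(\Sigma)-R_n(\Sigma_0)\le K\Lambda_n|\Sigma-\Sigma_0|$. So (H2) gives
\begin{equation}\label{up}
|\hg-\gamma_0|\le K\Lambda_n,
\end{equation}
and (i) follows from \eqref{Lam}.

\medskip\noindent{\it Step 4: the expansion.}
The derivatives of $\bar H_n$ of orders one to three are bounded on $\cC$, since they are normalized traces of matrices of bounded norm. Also $\partial\bar H_n(\Sigma_0)=0$, and the Hessian of $\bar H_n(\Sigma(\gamma))$ at $\gamma_0$ is $-\cI_n$. With Step 3 this gives $cI\le\cI_n\le KI$. As $\Sigma(\cdot)$ is $C^2$, the chain rule and Taylor's formula yield
\[
\big|n^{-1}\partial_\gamma H_n(\Sigma(\gamma),\beta_n)-Z_n'+\cI_n(\gamma-\gamma_0)\big|\le K(|\gamma-\gamma_0|+\Lambda_n)|\gamma-\gamma_0|.
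\]
If $\hg$ is an interior point, the gradient vanishes there, and \eqref{up} gives
\begin{equation}\label{key}
|Z_n'-\cI_n(\hg-\gamma_0)|\le K\Lambda_n|\hg-\gamma_0|.
\end{equation}
If $\hg$ is on the boundary, then $|\hg-\gamma_0|\ge c$, while the left side is at most $K\Lambda_n$. So \eqref{key} always holds. Together with \eqref{Lam} and \eqref{up}, it proves the first assertion of (iii).

\medskip\noindent{\it Step 5: the lower bound.}
By (H4), choose $u$ such that $B=\sum_au_a\dot\Sigma_a$ is positive definite. Then $cI\le\tS_0^{-1}\tS(B)\tS_0^{-1}\le KI$. Hence $u^\top Z_n^1=\tN(f)$ with $cg\le f\le Kg$. Lemma~\ref{poi}, applied to $f/\ve_n$, gives a constant $c'>0$ with
\[
P_\Pi(|Z_n^1|\ge c'\ve_n)\ge c'.
\]
By \eqref{Lam}, Step 1 and Markov's inequality, the events $\{|Z_n'-Z_n^1|>c'\ve_n/2\}$ and $\{\Lambda_n>R\}$ each have conditional probability at most $c'/4$, for a large constant $R$ and large $n$. Finally, \eqref{key} implies $|Z_n'|\le K(1+\Lambda_n)|\hg-\gamma_0|$. This proves (ii). \qed

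\subsection{Asymptotic behavior of $\tilde\alpha_n$ and $\ha$}

Let $u_n(\Sigma)=\cV^\top S_n(\Sigma)^{-1}\Delta Y$, $Q_n(\Sigma)=\cV^\top S_n(\Sigma)^{-1}\cV$ and $\tau=\min_l\tau_l$. The next lemma shows that the scheme has no asymptotic effect on the drift estimator.

\begin{lemma}\label{drift}
Under (H1) and (H2),
\[
E_\Pi\sup_{\cC}|u_n(\Sigma)-\Sigma^{-1}Y_T|^2\le K(T-\tau),\qquad\sup_{\cC}|Q_n(\Sigma)-T\Sigma^{-1}|\le K\sqrt{T(T-\tau)}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal P=\cD^{-1}\cV=(1_{\{\psi(i)=l\}})_{i,l}$. Then $\chi(t)^\top\mathcal P=\diag(1_{\{t\le\tau_l\}})$, so
\[
\mathcal R(\Sigma):=\cV-S_n(\Sigma)\mathcal P\Sigma^{-1}=\int_\tau^T\chi(t)\big(I-\Sigma\chi(t)^\top\mathcal P\Sigma^{-1}\big)dt.
\]
By \eqref{basic}, $\|\cD^{-1/2}\partial^k\mathcal R\|\le K_k\sqrt{T-\tau}$ near $\cC$. We have
\[
u_n=\Sigma^{-1}(Y^l_{\tau_l})_l+\mathcal R^\top S_n^{-1}\Delta Y,\qquad Q_n=\Sigma^{-1}\diag(\tau_l)+\mathcal R^\top S_n^{-1}\cV.
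\]
The second bound follows from \eqref{norm}. Likewise, each derivative of $\mathcal R^\top S_n^{-1}\Delta Y$ has conditional second moment at most $K(T-\tau)$. The first bound now follows from \eqref{sob}.
\end{proof}

\noindent{\bf End of the proof of Theorem~\ref{rate}.}
With $x=A(\alpha)-A_0$,
\begin{equation}\label{Hdrift}
H_n(\Sigma,A(\alpha))-H_n(\Sigma,A_0)=x^\top u_n(\Sigma)-\tfrac12x^\top Q_n(\Sigma)x.
\end{equation}
By Lemma~\ref{drift}, $\sup_{\cC}|u_n|=O_p(\sqrt T)$, and $Q_n\ge cTI$ on $\cC$ with probability tending to one. At a maximizer, \eqref{Hdrift} is nonnegative, so $|x|=O_p(T^{-1/2})$. By (H2), both $\tilde\alpha_n$ and the maximizer of $\mathbb H_n$ are $\sqrt T$-consistent.

If $\ve_n\TOP0$, then $\Sigma(\hg)\TOP\Sigma_0$. Differentiating \eqref{Hdrift}, we get for every $\sqrt T$-consistent $\alpha_n$
\[
T^{-1}\partial^2\mathbb H_n(\alpha_n)\TOP-\cI_\alpha,\qquad T^{-1}\partial\mathbb H_n(\alpha_n)=Z_n^2-\cI_\alpha(\alpha_n-\alpha_0)+o_p(T^{-1/2}).
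\]
The matrix $\cI_\alpha$ is positive definite by (H2). The expansion follows for both versions of $\ha$. \qed

\subsection{Asymptotic normality}

\noindent{\bf Proof of Theorem~\ref{clt}.}
We have seen that $\cI_n\ge cI$ on $\cE_n$. By Theorem~\ref{rate}(iii), it suffices to show $\sqrt T(Z_n^1,Z_n^2)\TOD N(0,\Gamma_1)$.

Given $\Pi$, the scalar product of this vector with a fixed $u$ is the sum of a centered Gaussian variable and an independent variable $\tN(f)$, where $|f|\le K(\sqrt Tg+|z|/\sqrt T)$. Its characteristic exponent therefore differs from $-\frac12u^\top F_nu$ by at most
\[
\mu(|f|^3\wedge f^2)\le\eta\,u^\top F_nu+\mu(f^21_{\{|f|>\eta\}}),\qquad\eta>0.
\]
Now $|f|$ is at most a constant times the largest of the functions $\sqrt Tg_l$ and $|z|/\sqrt T$. Each of these satisfies the Lindeberg condition, by (H5) and (H1). So the last term is $o_p(1)$. Let $\eta\downarrow0$ and take expectations of the conditional characteristic functions. \qed

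\subsection{Proof of Theorem~\ref{eff}}

{\it The limit law.}
Any subfamily of the intervals satisfies
\begin{equation}\label{pairs}
\sum_{I_i\cap I_j\ne\emptyset}|I_i||I_j|\le6d\sum_i|I_i|^2.
\end{equation}
Indeed, the intervals of one coordinate which meet $I_i$ and are no longer than $I_i$ have total length at most $3|I_i|$.

Fix $l,l'$. Let $B$ be the symmetrization of the indicator matrix of the pairs in $\sum'$, and let $\mathcal T$ be the union of their intersections. By (H6) and \eqref{pairs}, $|\mathcal T|/T\TOP1$ and $|\tilde B|^2=o_p(T)$. Since $\sum_j[B]_{ij}|I_j|\le3$, Schur's test with weights $|I_j|^{1/2}$ gives $\|\tilde B\|\le3$. By Lemma~\ref{quad},
\[
|\mathcal T|\,[\bar\Sigma_n-\Sigma_0]_{ll'}=\tN(z_lz_{l'}1_{\mathcal T}(t))+o_p(\sqrt T)=\tN(z_lz_{l'})+o_p(\sqrt T).
\]
The last step uses the isometry and the fourth moment. Also $\bar A_n-A_0=Y_T/T+o_p(T^{-1/2})$. Thus
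\[
\sqrt T(\bar m_n-m(\theta_0))=T^{-1/2}L_T+o_p(1)\TOD N(0,\Xi).
\]
Minimality and (H2) give $|\theta_n^*-\theta_0|\le K|\bar m_n-m(\theta_0)|$ with probability tending to one. The limit law follows from the first-order condition $\partial m(\theta_n^*)^\top W_n(\bar m_n-m(\theta_n^*))=0$.

\medskip\noindent{\it Consistency of $\hat\Xi_n$.}
Let $d_{kl}\le1$ be the length of the part of $(k-1,k]$ which is not used in $[x_k]_l$. At most $T$ intervals of each coordinate have an integer in their interior. Splitting them according to whether their length exceeds $\eta\in(0,1)$, we get
\[
\sum_kd_{kl}\le T-\tau_l+\eta T+\eta^{-1}\sum_i\phi(|I_i|).
\]
So $\sum_kd_{kl}=o_p(T)$. Since $E_\Pi|x_k-(X_k-X_{k-1})|^4\le K\sum_ld_{kl}$, H\"older's inequality shows that the empirical moments of $(x_k)$ and of $(X_k-X_{k-1})$ differ by $o_p(1)$ up to order four. The law of large numbers gives $\hat\Xi_n\TOP\Xi$.

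\medskip\noindent{\it Proof of (i).}
We have $\sqrt T(Z_n^1,Z_n^2)=T^{-1/2}\int_0^TB(t)dL_t$, where $B(t)$ is the linear map
\[
(\vech Q,y)\mapsto\big((\tfrac h2\tr(k_a(t)Q))_a,\ \dot A^\top\Sigma_0^{-1}y\big).
\]
Its time average $\bar B$ satisfies $\bar B\dot m=\diag(\cI_n,\cI_\alpha)$. The matrix $\Xi^{-1/2}\dot mV^*\dot m^\top\Xi^{-1/2}$ is an orthogonal projection, so $\Xi\ge\dot mV^*\dot m^\top$. By Jensen's inequality,
\[
F_n=\frac1T\int_0^TB\Xi B^\top dt\ge\bar B\Xi\bar B^\top\ge(\bar B\dot m)V^*(\bar B\dot m)^\top.
\]
Letting $n\to\infty$ gives $\Gamma_1\ge\Gamma_2V^*\Gamma_2$.

\medskip\noindent{\it Proof of (ii).}
Let $Y^c$ be the Brownian part of $Y$, and let $\Sigma^c$ be its covariance. Put
\[
f(z)=(\vech(zz^\top),z)1_{\{1/r<|z|<r\}},\qquad\Xi_r=\int ff^\top d\nu+\diag(0,\Sigma^c).
\]
Then $\Xi_r\to\Xi$ as $r\to\infty$. Fix a large $r$. Let $e(\theta)=\Xi_r^{-1}(m(\theta)-m(\theta_0))$, and let $e_2(\theta)$ consist of its last $d$ entries.

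Define $P_\theta$ by replacing the L\'evy measure of the compound Poisson component with jumps in $\{1/r<|z|<r\}$ by $(1+e^\top f)\nu$, and by giving $Y^c$ the drift $\Sigma^ce_2$. Everything else keeps its law. Since $f$ is bounded, this is possible for $\theta$ near $\theta_0$. Under $P_\theta$, the covariance and mean of $X_1-X_0$ form the vector $m(\theta_0)+\Xi_re=m(\theta)$. So $C(\gamma)^{-1}(X_t-X_0-A(\alpha)t)$ is a driving process satisfying (H1).

The path segments of unit length are i.i.d. The first has density
\[
p_\theta=\prod_{t\le1}\big(1+e^\top f(X_t-X_{t-})\big)\exp\Big(-\int e^\top f\,d\nu+e_2^\top Y_1^c-\frac12e_2^\top\Sigma^ce_2\Big)
\]
with respect to $P$. Near $\theta_0$, the function $\sqrt{p_\theta}$ is $C^1$, with derivative at most $Ke^{K(N+|Y_1^c|)}$. Here $N$ is the Poisson number of jumps in the annulus, so the bound is square integrable. The family is therefore differentiable in quadratic mean. Its score at $\theta_0$ is
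\[
\dot m^\top\Xi_r^{-1}\big(\tN(f1_{\{t\le1\}})+(0,Y_1^c)\big),
\]
and its Fisher information is $\dot m^\top\Xi_r^{-1}\dot m$.

For i.i.d.\ samples from such a family, the local asymptotic minimax theorem \cite[Theorem~8.11]{V} bounds the local maximal quadratic risk for $u^\top\theta$ from below by $u^\top(\dot m^\top\Xi_r^{-1}\dot m)^{-1}u$. We apply it to $\lceil T\rceil$ segments, after averaging out the ancillary $\Pi$ and $X_0$ by Jensen's inequality. For large $r$ the bound exceeds $u^\top V^*u-\eta$. \qed

\subsection{Proof of Theorem~\ref{sde}}

{\it Step 1: comparison with continuous observation.}
Condition on $\Pi$. Let $f$ be $C^1$, with $f$ and $\partial f$ of polynomial growth. We claim that, when $\varrho_n$ is small, each of
\begin{gather*}
\int_0^T(f(\hat X_t)-f(X_t))dt,\qquad\sum_{\psi(i)=l}f(\hat X_{s_i})\Delta_iX-\int_0^Tf(X_{t-})dX_t^l,\\
\sum_{\substack{\psi(i)=l,\ \psi(j)=l'\\I_i\cap I_j\ne\emptyset}}f(\hat X_{s_i\wedge s_j})\Delta_iX\Delta_jX-\int_0^Tf(X_{t-})d[X^l,X^{l'}]_t
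\end{gather*}
has $L^1$ norm at most $K(1+\sqrt{T\varrho_n})$.

Kunita's inequality \cite[Theorem~4.4.23]{Ap}, Burkholder's inequality for the Brownian part, and (E2) give
\begin{equation}\label{kun}
E\Big|\int_UH_t\,dX_t^l\Big|^q\le K|U|\qquad(q\ge2)
\end{equation}
for intervals $U$ with $|U|\le1$ and predictable $H$ with $\sup_tE|H_t|^{2q}\le K$.

Let $r(t)=\sum_{i:\,t\in I_i}\sum_{j:\,I_j\cap I_i\ne\emptyset}|I_j|$. In this definition only, the pieces $(\tau_l,T]$ are counted among the intervals. For small $\varrho_n$ we have $r\le1$. By \eqref{pairs} and the Cauchy--Schwarz inequality,
\[
\Upsilon:=\int_0^Tr(t)^{1/2}dt\le\sqrt{6dT\varrho_n}.
\]
Let $x_t$ be $\hat X_t$, or $\hat X_{s_i}$ with $t\in I_i$, or $\hat X_{s_i\wedge s_j}$ with $t\in I_i\cap I_j$. Each coordinate of $x_t$ is the corresponding coordinate of $X$ at a time in $[t-r(t),t]$. So for $k\in\{1,2\}$ and any $q>0$,
\begin{equation}\label{freeze}
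E\big[|f(x_t)-f(X_t)|^k(1+|X_t|)^q\big]\le K(E|x_t-X_t|^2)^{1/2}\le Kr(t)^{1/2}.
\end{equation}
The integrals over the terminal pieces are bounded in $L^1$. By \eqref{freeze} and the isometry, the first two differences have $L^1$ norm at most $K(1+\Upsilon+\sqrt\Upsilon)$.

For the third, use
\[
\Delta_iX\Delta_jX=\int_{I_i\cap I_j}d[X^l,X^{l'}]+\int_{I_i}\Big(\int_{I_j\cap(0,t)}dX^{l'}\Big)dX_t^l+\int_{I_j}\Big(\int_{I_i\cap(0,t)}dX^l\Big)dX_t^{l'}.
\]
The variation of $[X^l,X^{l'}]$ is dominated by $\tr[X]$, whose compensator has density $\tr\Sigma(X_t,\gamma_0)$. By \eqref{freeze}, the first terms thus contribute an error of at most $K(1+\Upsilon)$. The second terms add up to $\int H_t\,dX_t^l$, where for $t\in I_i$
\[
H_t=\sum_{\psi(j)=l',\ I_j\cap I_i\ne\emptyset}f(\hat X_{s_i\wedge s_j})\int_{I_j\cap(0,t)}dX^{l'}.
\]
Since $s_i\wedge s_j\le s_i$, the process $H$ is predictable. Since $s_i\wedge s_j\le s_j$, each $H_t$ is an integral as in \eqref{kun} with $|U|\le r(t)$. Hence $EH_t^2+EH_t^4\le Kr(t)$. By the Cauchy--Schwarz inequality, the drift part of $\int H\,dX^l$ has $L^1$ norm at most $K\Upsilon$, and its martingale part has variance at most $K\Upsilon$. The third terms are symmetric to the second. This proves the claim.

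Apply the claim to the parameter derivatives of the coefficients, and use \eqref{sob}. Uniformly on $\bar\Theta$, and together with their derivatives, $\mathbb K_n^1$ and $\mathbb K_n^2$ then differ by $o_p(\sqrt T)$ from
\begin{align*}
\mathbb K^1&=-\frac12\int_0^T\tr\big(\Sigma^{-1}(X_{t-},\gamma)d[X]_t\big)-\frac12\int_0^T\log\det\Sigma(X_t,\gamma)dt,\\
\mathbb K^2&=\int_0^TA^\top\Sigma^{-1}(X_{t-},\theta)dX_t-\frac12\int_0^TA^\top\Sigma^{-1}A(X_t,\theta)dt.
\end{align*}

\noindent{\it Step 2: the limit.}
Each $\mathbb K^j$, and each of its derivatives, is a time integral plus a martingale of variance $O(T)$. By (E2) and uniform integrability, the time averages converge in $L^1$ for each $\theta$, with $L^1$ norms bounded in $\theta$. Write $\Sigma_*=\Sigma(\cdot,\gamma_0)$ and $A_*=A(\cdot,\alpha_0)$. By \eqref{sob}, uniformly on $\bar\Theta$ and with derivatives,
\begin{align*}
T^{-1}\mathbb K_n^1&\TOP-\tfrac12\pi\big(\tr(\Sigma^{-1}\Sigma_*)+\log\det\Sigma\big),\\
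T^{-1}\mathbb K_n^2&\TOP\tfrac12\pi\big(A_*^\top\Sigma^{-1}A_*-(A-A_*)^\top\Sigma^{-1}(A-A_*)\big).
\end{align*}
By (E3), the first limit has the unique maximizer $\gamma_0$. For each $\gamma$, the second has the unique maximizer $\alpha_0$. So both estimators are consistent. Moreover, the Jacobian of $T^{-1}(\partial_\gamma\mathbb K_n^1,\partial_\alpha\mathbb K_n^2)$ tends to $-\Gamma_2'$, uniformly on shrinking neighborhoods of $\theta_0$.

At $\theta_0$, the vector $(\partial_\gamma\mathbb K^1,\partial_\alpha\mathbb K^2)$ is a stochastic integral with respect to the L\'evy martingale $([J]_t-tI,J_t)$. Its predictable variation is $\int_0^T\operatorname{Var}(\xi(x))|_{x=X_t}dt=T\Gamma_1'+o_p(T)$. The expected sum of the fourth powers of its jumps is $O(T)$, which gives the Lindeberg condition. By the martingale central limit theorem \cite[Section~VIII.3]{JS}, this vector divided by $\sqrt T$ tends in law to $N(0,\Gamma_1')$. Expanding the first-order conditions at $\theta_0$ finishes the proof. \qed

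\subsection{Proof of Proposition~\ref{contain}}

Labels (A1)--(A7) refer to \cite{OU}. There $nh^2\to0$, so \eqref{center} holds. Conditions (A1), (A2) and (A7) give (H1) and (H2), because $J$ is pure-jump and $\Sigma_0$ is positive definite. By (A3), the longest interval and $T-\tau$ tend to zero in probability, which gives (H6). By (A4) and (A7), $M_l/n$ and $n^{-1}\sum_{\psi(i)=1,\psi(j)=2}G_{ij}^2$ have positive limits. This gives (H3).

Let $\underline r=\min_i|I_i|$. Condition (A3) implies $T^{-1}(h/\underline r)^4\TOP0$. From $\phi(x)\le x^2$ and the eighth moment of $J$, we get on $\cE_n$
\[
\ve_n^2\le\frac K{n^2}\sum_i\frac1{|I_i|}\le\frac{Kh}{T\underline r}=o_p(T^{-3/4}),\qquad T^2\mu(g_l^4)\le\frac KT\Big(\frac h{\underline r}\Big)^4\TOP0.
\]
The second bound implies the Lindeberg condition.

The two blocks of the matrix $\Gamma_2$ of \cite{OU} are the limits of $\cI_n$ and $T^{-1}\dot A^\top Q_n(\Sigma_0)\dot A$, computed from (A4) and (A5) in \cite{O}. By Lemma~\ref{drift}, the second is our $\cI_\alpha$. Finally, (A6) says that the conditional covariance of $(\sqrt TZ_n^1,T^{-1/2}\dot A^\top u_n(\Sigma_0))$ tends to $\Gamma_1$. By Lemma~\ref{drift}, this vector differs from $\sqrt T(Z_n^1,Z_n^2)$ by $o_p(1)$ in conditional $L^2$ norm. Hence $F_n\TOP\Gamma_1$. \qed

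\subsection{Proof of Theorem~\ref{stat}}

All limits in this proof are almost sure, and we use the time variable $s=t/h$. The ergodic theorem gives $M_l/n\to\lambda_l$, and hence $\tau_l/T\to1$. It also gives
\[
\frac1n\int_0^{\tau_l/h}f(s)ds\to E[f(0)]\in[0,\infty]
\]
for every nonnegative stationary functional $f$ of the point processes. By comparison, this extends to functionals which increase to $f$ as $T\to\infty$ or $h\to0$, and to integrable functionals which decrease to $f$.

A sum over the intervals of coordinate $l$ is the integral of the summand divided by $\ell_l$. The only exceptions are finitely many initial intervals, which contribute $o(1)$ to all the averages below. In particular, $E[\ell_l(0)^{-1}]=\lambda_l<\infty$.

Let $o_{ll'}(s)>0$ be the length of the intersection of the intervals of coordinates $l$ and $l'$ which contain $s$. Then
\[
\frac1n\sum_{\psi(i)=l,\,\psi(j)=l'}G_{ij}^2\to E\Big[\frac{o_{ll'}(0)}{\ell_l(0)\ell_{l'}(0)}\Big]>0,
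\]
which gives (H3). Next, $T^{-1}\sum_i\phi(|I_i|)$, $\Phi_n(\ve)$ and $\Phi_n(R/\sqrt T)$ are the sums over $l$ of the averages of
\[
(h\ell_l)\wedge1,\qquad\int\Big(\frac{z_l^4}{T\ve^2\ell_l^2}\wedge\frac{z_l^2}{\ve\ell_l}\Big)\nu(dz),\qquad\int\Big(\frac{z_l^4}{R^2\ell_l^2}\wedge\frac{\sqrt Tz_l^2}{R\ell_l}\Big)\nu(dz),
\]
respectively. The first two functionals are integrable and decrease to zero. This gives (H6) and $\ve_n\to0$. The third increases to $R^{-2}\ell_l^{-2}\int z_l^4d\nu$, which gives \eqref{epslim}. The limit in \eqref{epslim} is finite exactly under \eqref{iff}, so the last assertion follows from Theorem~\ref{rate}(ii). Under \eqref{iff}, the Lindeberg expression in (H5) is the average of $\ell_l^{-2}\int z_l^41_{\{z_l^2>\eta\sqrt T\ell_l\}}d\nu$, and it also tends to zero.

It remains to prove the convergence of $\cI_n$, and that of $F_n$ under \eqref{iff}. Let $\bar k_n(s)=(hk_a(hs))_a$ and $\omega=\sum_l\ell_l^{-1}$. The entries of $\cI_n$ and $F_n$ are averages over $[0,n]$ of fixed polynomials in $\bar k_n(s)$, of degrees at most one and two respectively. Away from the initial and terminal pieces,
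\[
[hk_a(hs)]_{ll'}=\frac{[\tS_0^{-1}\tS(\dot\Sigma_a)\tS_0^{-1}]_{ij}}{\sqrt{\ell_l(s)\ell_{l'}(s)}},
\]
where $I_i$ and $I_j$ are the intervals of coordinates $l$ and $l'$ which contain $hs$.

Fix $\eta\in(0,1)$. Choose a polynomial $p$ with $|p(x)-1/x|\le\eta$ between the extreme eigenvalues of $\Sigma_0$. Replacing $\tS_0^{-1}$ by $p(\tS_0)$ changes $\bar k_n(s)$ by at most $K\eta\omega(s)$. The new expression involves only chains of overlapping intervals which start at $s$ and have at most $2\deg p+1$ steps. Let $\bar k^\eta(s)$ be the same expression for the stationary processes. Let $D(s)<\infty$ be the largest distance from $s$ reached by their chains. Both are stationary functionals, and $|\bar k^\eta|\le K\omega$.

The two expressions coincide when $\sigma+D(s)<s<n-D(s)$. Let $j=1$, or let $j=2$ under \eqref{iff}. For every $R$, the integral of $n^{-1}\omega^j$ over the remaining $s\in[0,n]$ has upper limit at most $E[\omega(0)^j1_{\{D(0)>R\}}]$. So it tends to zero, and
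\[
\limsup_n\frac1n\int_0^n|\bar k_n-\bar k^\eta|^jds\le K\eta^j.
\]
By the ergodic theorem for $\bar k^\eta$, the matrices $\cI_n$, and $F_n$ under \eqref{iff}, are eventually within $K\eta$ of nonrandom matrices. As $\eta$ is arbitrary, they converge to nonrandom limits. Finally, $\cI_\gamma$ is positive definite because $\cI_n\ge cI$ on $\cE_n$. \qed

\subsection{Proof of Theorem~\ref{renew}}

Write $b=b_n$, and note that $T/b^2\to0$.

\medskip\noindent{\it Step 1: reduction to the separate coordinates.}
Let $\mathcal O_n=\sum_{l\ne l'}\int_0^Tw_lw_{l'}dt$. By independence, $E[(\ell_l(0)\ell_{l'}(0))^{-1}]=\lambda_l\lambda_{l'}$ for $l\ne l'$. The ergodic theorem therefore gives $\mathcal O_n=O_p(n/h)$. We claim that
\begin{equation}\label{decouple}
\int_0^T\Big|k_a(t)-\diag\Big(w_l(t)\frac{[\dot\Sigma_a]_{ll}}{[\Sigma_0]_{ll}^2}\Big)\Big|^2dt\le K\mathcal O_n.
\end{equation}
For $l\ne l'$, \eqref{norm} gives $|[k_a]_{ll'}|\le K\sqrt{w_lw_{l'}}$. For the diagonal entries, let $\psi(i)=l$, let $\mathbf e_i$ be the $i$-th unit vector, and put $o_i^2=\sum_{j\ne i}G_{ij}^2$. For any symmetric $B$,
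\[
|\tS(B)\mathbf e_i-[B]_{ll}\mathbf e_i|\le|B|o_i.
\]
It follows that $|\tS_0^{-1}\mathbf e_i-[\Sigma_0]_{ll}^{-1}\mathbf e_i|\le Ko_i$, and then that
\[
\Big|[\tS_0^{-1}\tS(\dot\Sigma_a)\tS_0^{-1}]_{ii}-\frac{[\dot\Sigma_a]_{ll}}{[\Sigma_0]_{ll}^2}\Big|\le Ko_i.
\]
So the diagonal entries contribute to \eqref{decouple} at most
\[
K\sum_i\frac{o_i^2}{|I_i|}\le K\sum_{i\ne j}\frac{|I_i\cap I_j|}{|I_i||I_j|}=K\mathcal O_n.
\]
This proves \eqref{decouple}. By the isometry,
\begin{equation}\label{Zdec}
Z_n^1=\sum_lv_l\tN(g_l)+O_p(T^{-1/2}).
\end{equation}

\noindent{\it Step 2: the remainder in Theorem~\ref{rate}.}
Fix $l$, and write $\zeta,\zeta_1,\zeta_2,\dots$ for its interarrival times. We have $P(\zeta\le x)\le Kx^\kappa\wedge1$ for all $x>0$. By the choice of $b$,
\begin{equation}\label{mean}
TE\Big[\zeta\phi\Big(\frac1{b\zeta}\Big)\Big]=\frac Tb\int_1^\infty P(b\zeta\le y)\frac{dy}{y^2}\le K.
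\end{equation}
The fourth moment gives $\int\phi(xz_l^2)d\nu\le K\phi(x)$. So for $R\ge1$, coordinate $l$ contributes at most $KR^{-1}\sum_{j\le M_l}h\zeta_j\phi(1/(b\zeta_j))$ to $\Phi_n(Rb/T)$. This sum is $O_p(1)$, by \eqref{mean} and $M_l/n\to\lambda_l$. Hence $\ve_n=O_p(b/T)$.

By Theorem~\ref{rate}(iii), Theorem~\ref{stat} and \eqref{Zdec}, it remains to find the joint limit of $Y_T/\sqrt T$ and
\[
U_{n,l}=\frac Tb\tN(g_l)=\tN(hw_lz_l^2/b),\qquad1\le l\le d.
\]

\noindent{\it Step 3: asymptotic independence.}
For real numbers $x_l$,
\[
\Big|e^{i\sum_lx_l}-1-\sum_l(e^{ix_l}-1)\Big|\le\sum_{l<l'}|x_lx_{l'}|.
\]
So, given $\Pi$, the joint characteristic exponent at a fixed argument differs from the sum of the marginal exponents by at most
\[
K\frac{h^2\mathcal O_n}{b^2}+K\frac{hM}{b\sqrt T}=O_p\Big(\frac T{b^2}+\frac{\sqrt T}b\Big)=o_p(1).
\]
As $Y_T/\sqrt T\TOD N(0,\Sigma_0)$, only the marginal exponent of $U_{n,l}$ is left to compute.

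\medskip\noindent{\it Step 4: the marginal limit.}
Let $\Psi(x)=\int(e^{ixz_l^2}-1-ixz_l^2)\nu(dz)$, so that $|\Psi(x)|\le K\phi(|x|)$. Fix $u\in\R$ and put $\varphi(y)=y\Psi(u/y)$. This function is continuous on $(0,\infty)$, and $|\varphi(y)|\le K(1\wedge y^{-1})$. The conditional exponent of $U_{n,l}$ at $u$ is
\[
\sum_{j\le M_l}\xi_j,\qquad\xi_j=\frac hb\varphi(b\zeta_j).
\]
The $\xi_j$ are i.i.d., with $|\xi_j|\le Kh/b$, and $nE|\xi_1|\le K$ by \eqref{mean}. So the sum of the first $\lfloor\lambda_ln\rfloor$ terms has variance $O(h/b)$. The terms with $|j-\lambda_ln|\le\eta n$ have total absolute mean $O(\eta)$. Since $M_l/n\to\lambda_l$,
\begin{equation}\label{expo}
\sum_{j\le M_l}\xi_j=\lambda_l\frac TbE[\varphi(b\zeta)]+o_p(1).
\end{equation}

Let $\kappa<1$, so that $T/b=b^\kappa$. The functions $b^\kappa P(b\zeta\le y)$ tend to $c_ly^\kappa$ and are bounded by $Ky^\kappa$. In particular, the ranges $b\zeta\le1/R$ and $b\zeta>R$ contribute at most $KR^{-\kappa}$ and $KR^{\kappa-1}$ to $b^\kappa E|\varphi(b\zeta)|$. Hence \eqref{expo} tends in probability to
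\[
\lambda_lc_l\kappa\int_0^\infty y^\kappa\Psi(u/y)dy=\kappa q_l\int_0^\infty(e^{iux}-1-iux)x^{-2-\kappa}dx,
\]
where we used Fubini's theorem and substituted $x=z_l^2/y$.

Let $\kappa=1$. The range $b\zeta\le R$ contributes at most $KRT/b^2\to0$ to \eqref{expo}. As $y\to\infty$, we have $y\varphi(y)\to-\frac12u^2\int z_l^4d\nu$. For fixed $R$,
\[
\frac T{b^2}E[\zeta^{-1}1_{\{\zeta>R/b\}}]=\frac1{\log T}\int_{R/b}^\infty P(R/b<\zeta\le x)\frac{dx}{x^2}=(c_l+o(1))\frac{\log b}{\log T}\to\frac{c_l}2.
\]
Letting $R\to\infty$ shows that \eqref{expo} tends in probability to $-q_lu^2/4$.

In both cases the joint conditional characteristic function converges in probability to the required nonrandom limit. Taking expectations finishes the proof. \qed

\appendix
\section{A supplementary proof}

\noindent{\bf Proof of Lemma~\ref{poi}.}
The isometry gives $E|\tN(f1_{\{|f|\le1\}})|\le\sqrt a$. The triangle inequality gives $E|\tN(f1_{\{|f|>1\}})|\le2a$. This proves the first assertion.

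Let $f\ge0$ and $\xi=e^{-\tN(f)}$. The exponential formula for Poisson measures gives $E[\xi^s]=\exp\mu(e^{-sf}-1+sf)$ for $s>0$. Since $\phi(x)/3\le e^{-x}-1+x\le\phi(x)$ for $x\ge0$, we have $E[\xi]\ge e^{a_1/3}$ and $E[\xi^2]\le e^{4a_2}$. By the Cauchy--Schwarz inequality, as in the Paley--Zygmund argument,
\[
e^{a_1/3}\le e^{a_1/6}+e^{2a_2}P(\xi>e^{a_1/6})^{1/2}.
\]
Therefore $P(\tN(f)<-a_1/6)\ge e^{-4a_2}(e^{a_1/3}-e^{a_1/6})^2$. \qed

\end{document}
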